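# Bootstrap estimation of the Shapley effects of an empirical mean: sharp entropy thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley effects of an empirical mean measure how the errors on its coordinates contribute to the error on a quantity of interest. They can be estimated by a Gaussian linear approximation. We ask whether they can also be estimated by the bootstrap. The answer is governed by the entropy $H\approx1.3048$ of the Poisson distribution with mean 1. With $n$ observations, a group of inputs receives its correct Sobol index when it is recorded with fewer than $nH/\log 2\approx1.88\,n$ bits per observation, and receives the index 1 beyond. We determine the transition in its critical window. A nearest-neighbour estimator based on $N$ bootstrap replicates has the same transition at $\log N=nH$. For $p$ independent discrete inputs, the threshold is $p=2Hn/\log n$. We also prove a local limit theorem for the bootstrap at the optimal scales. Its distribution is uniformly Gaussian on cubes down to volume $e^{-n}$, is bounded below by the Gaussian down to $e^{-Hn}$, and charges every cube down to $4^{-n}$.

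## 1 Introduction

Sensitivity indices divide the variability of an output $f(X_1,\dots,X_p)$ among the inputs. The Shapley effects of Owen [Owe14] remain non-negative and sum to one when the inputs are dependent. They are explicit for a linear model with Gaussian inputs [OP17]. Otherwise, they are estimated by conditional simulation [SNS16] or by nearest neighbours [BBD20].

Broto, Bachoc, Depecker and Martinez [BBDM20] take as input the empirical mean of $n$ observations, so that the Shapley effects apportion an estimation error. They prove that these effects converge to those of a Gaussian linear model, which can be estimated from one data set. In their experiments, the competing nearest-neighbour estimator needs 1000 independent data sets.

The usual way to obtain many copies of an empirical mean from one data set is the bootstrap [Efr79]. It reproduces the limit distribution of the mean [BF81] without linearizing the model. *Does it reproduce the Shapley effects?* We have not found this question in the literature. Convergence in distribution does not settle it, because the Shapley effects depend on conditional expectations. We answer it in three settings.

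First, we consider data recorded with finite precision. We obtain the asymptotic value of every bootstrap Sobol index, for all sequences of rounding steps tending to zero. This gives a necessary and sufficient condition for consistency.

Second, we apply the nearest-neighbour estimator to $N$ bootstrap replicates of exact data. It is consistent for a very wide range of $N$, although the exact bootstrap Shapley effects all equal $1/p$. It fails when $N$ is too large.

Third, we let the number of inputs grow at fixed precision. We find a range of dimensions in which the Gaussian linear approximation is consistent and the bootstrap fails completely.

The first two results rest on a description of the bootstrap distribution at exponentially small scales. The number and sizes of its atoms are classical [Hal92, Appendix I]. The closest local results that we know come from Edgeworth expansions [Hal92, AP17, Son19]. For instance, [Son19, Corollary 3.1] controls neighbourhoods of convex sets at the polynomial scale $n^{-(s-2)/2}$ under moment conditions of order $s$. With two moments and a bounded density, we reach exponential scales and identify the best exponents.

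Several ideas come from other fields. Exponential scales for sums with weights in $\{0,1\}$ or $\{-1,1\}$ are studied in random subset sums [Lue98] and number partitioning [BCP01], where the number of bits also produces a phase transition. Our second-moment bound is a form of the leftover hash lemma, applied to subset sums in [IN96]. Gaussian windows around an entropy are familiar in randomness extraction [Hay08], and uniform bounds for linear hashing over finite fields appear in [ADMPT99, DD22]. The scale $n/\log n$ and the counting behind it are those of coin weighing and pooled data [ER63, ERKZJ19, SC17]. The resulting dichotomy is of the "all-or-nothing" type of [RXZ19].

Section 2 defines the Shapley effects and their bootstrap version. Section 3 describes the bootstrap distribution at small scales, and Section 4 treats the three settings. Section 5 concludes. The proofs are in the appendices.

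## 2 The Shapley effects and their bootstrap version

For a random vector $X$ in $\mathbb R^p$ and $u\subset[1:p]$, write $X_u=(X_i)_{i\in u}$ and $-i=[1:p]\setminus\{i\}$. The closed Sobol indices and the Shapley effects are

$$
S_u(X,f)=\frac{\operatorname{Var}(\mathbb E(f(X)|X_u))}{\operatorname{Var}(f(X))},\qquad
\eta_i(X,f)=\frac1p\sum_{u\subset -i}\binom{p-1}{|u|}^{-1}\big(S_{u\cup\{i\}}-S_u\big).\tag{1}
$$

Equivalently, $\eta_i$ is the mean increase of $S$ caused by input $i$ when the inputs are revealed in a uniformly random order. If the variance vanishes, we set $\eta=\mathbf 1/p$, where $\mathbf 1=(1,\dots,1)$.

Let $U^{(1)},U^{(2)},\dots$ be independent copies of a vector $U$ with mean $\mu$ and covariance matrix $\Sigma$. Except in Section 4.3, $p$ is fixed and the following two assumptions hold.

**Assumption 1.** $U$ has a density bounded by $K$, and $\mathbb E\|U\|^2<\infty$.

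**Assumption 2.** The model $f$ is measurable, has at most polynomial growth and is $\mathcal C^1$ near $\mu$, with $\beta:=\nabla f(\mu)\ne0$.

Let $G\sim\mathcal N(0,\Sigma)$, and let $S_u^G$ and $\eta^G$ be the indices of the linear model $\beta^TG$. Under stronger smoothness and moment conditions, [BBDM20, Proposition 5] shows that $\eta^G$ is the limit of the Shapley effects of the empirical mean. We therefore call an estimator *consistent* if it converges to $\eta^G$.

A resample is described by its counts $W$, which are independent of the data. They belong to $\mathcal W=\{w\in\mathbb N^n:\sum_lw_l=n\}$ and have the multinomial distribution

$$\nu(w)=\frac{n!}{n^n\prod_lw_l!}.$$

The bootstrap mean and its normalized version are

$$X^*=\frac1n\sum_{l=1}^nW_lU^{(l)},\qquad Z^*=\frac1{\sqrt n}\sum_{l=1}^n(W_l-1)U^{(l)}.$$

A star on a probability, a distribution, a moment or an index means that it is computed conditionally on the data.

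**Remark 1.** Almost surely, $\eta^*(X^*,f)=\mathbf 1/p$ for every $n$ and every $f$. Indeed, for $w\ne w'$, the variable $\sum_l(w_l-w'_l)U_i^{(l)}$ has a density, so it is almost surely non-zero. Each coordinate of $X^*$ thus determines $W$, and $S_u^*=1$ for all $u\neq\emptyset$.

This argument uses infinitely many digits and the whole bootstrap distribution. The question is what happens when either is limited.

## 3 Approximation of the bootstrap mean by a Gaussian vector

### 3.1 Introduction and notation

Let $\delta=\delta^{\{n\}}\in(0,1]^p$ be a deterministic sequence of rounding steps tending to $0$, at any speed. Write $[x]_\delta=(\delta_i\lfloor x_i/\delta_i\rfloor)_i$. The recorded data are $V_l=[U^{(l)}]_\delta$, and $X_\delta^*$ and $Z_\delta^*$ are defined from them as above. Let $G_\delta=[G]_{\delta/\sqrt n}$, which takes values in the same lattice as $Z^*_\delta$. The precision of a group $u$ of inputs is

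$$L_u=\sum_{i\in u}\log(1/\delta_i).$$

For a Poisson variable $\xi$ with mean 1, define

$$H=1+\mathbb E(\log\xi!)\approx1.3048,\qquad s^2=\operatorname{Var}(\log\xi!)-\operatorname{cov}(\log\xi!,\xi)^2\approx0.117.$$

The constant $H$ is the entropy of $\xi$. With $\Phi$ the standard normal distribution function, let

$$\theta_n(L)=\Phi\Big(\frac{L-nH}{s\sqrt n}\Big).$$

### 3.2 Theoretical results

The first proposition gives the distance in total variation between the bootstrap distribution and the Gaussian one.

**Proposition 1.** *Under Assumption 1, almost surely,*

$$d_{TV}\big(\mathcal L^*(Z_\delta^*),\mathcal L(G_\delta)\big)=\theta_n(L_{[1:p]})+o(1).$$

Total variation describes most cells. The next proposition describes all cubes simultaneously, for exact data. Fix $R>0$. For $b>0$, let $\mathcal B_n(b)$ be the family of axis-parallel cubes contained in $[-R,R]^p$ with volume at least $e^{-bn}$. Let

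$$r_n(B)=\frac{\mathbb P^*(Z^*\in B)}{\mathbb P(G\in B)}.$$

**Proposition 2.** *Under Assumption 1, the following statements hold almost surely.*

1. *$\sup_{B\in\mathcal B_n(b)}|r_n(B)-1|$ tends to $0$ if $b<1$, and to $+\infty$ if $b\ge1$.*
2. *$\inf_{B\in\mathcal B_n(b)}r_n(B)$ tends to $1$ if $b<H$, and to $0$ if $b>H$.*
3. *For large $n$, every $B\in\mathcal B_n(b)$ has $r_n(B)>0$ if $b<\log4$, and some $B\in\mathcal B_n(b)$ has $r_n(B)=0$ if $b\ge\log4$.*

The exponents $1<H<\log4$ correspond to the largest atom of $\nu$, its typical atom and its number of atoms. Each of these gives an elementary obstruction. The proposition shows that there is no other obstruction at the exponential scale, whatever the density and the dimension.

## 4 Bootstrap estimation of the Shapley effects

### 4.1 Data recorded with finite precision

**Proposition 3.** *Under Assumptions 1 and 2, almost surely, for all $u\subset[1:p]$,*

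$$S_u^*(X_\delta^*,f)=S_u^G+(1-S_u^G)\,\theta_n(L_u)+o(1).$$

The proof shows that, with probability close to $\theta_n(L_u)$, the inputs in $u$ identify the resample. Otherwise, they explain no more of the output than in the Gaussian linear model. Equation (1) then gives the Shapley effects in every regime.

**Corollary 1.** *Let $p\geq2$.*

1. *The estimator $\eta^*(X_\delta^*,f)$ is almost surely consistent for every $f$ satisfying Assumption 2 if and only if*
$$\frac{nH-\max_iL_{-i}}{\sqrt n}\longrightarrow+\infty.$$
2. *Suppose that $n^{-1}\log(1/\delta_i)\to b>0$ for all $i$, with $H/b\notin\mathbb N$. Let $k=\min(\lfloor H/b\rfloor,p-1)$. Then $\eta^*(X^*_\delta,f)$ converges almost surely to the vector given by (1) with $S_u=S_u^G$ for $|u|\le k$ and $S_u=1$ for $|u|>k$. If $\Sigma$ is diagonal, this vector is*
$$\frac k{p-1}\,\eta^G+\Big(1-\frac k{p-1}\Big)\frac{\mathbf 1}p.$$

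For example, take five uncorrelated inputs recorded with $m$ binary places, and $f(x)=x_1$. The first input causes the whole estimation error. Its limiting bootstrap effect is as follows.

| Limit of $n/m$ | below 0.53 | 0.53 to 1.06 | 1.06 to 1.59 | 1.59 to 2.12 | above 2.12 |
|---|---|---|---|---|---|
| Limit of $\eta_1^*$ | 0.2 | 0.4 | 0.6 | 0.8 | 1 |

Thus, recording more digits can make the estimate worse. For $m=52$, which is roughly double precision, the last threshold corresponds at first order to $n\approx110$.

### 4.2 Nearest-neighbour estimation from bootstrap replicates

We return to exact data. Draw $N$ conditionally independent copies $X^{*(j)}$ of $X^*$, and fix an integer $N_I\ge2$. For $\emptyset\ne u\subsetneq[1:p]$, let $I_u(j)$ be a set of $N_I$ indices $i$ for which $\|X_u^{*(i)}-X_u^{*(j)}\|$ is smallest, with $i=j$ allowed. Ties are broken by any measurable rule. Writing $\operatorname{var}$ for the unbiased sample variance, set

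$$\widehat S_u=1-\frac{\frac1N\sum_{j=1}^N\operatorname{var}\big(f(X^{*(i)}),\ i\in I_u(j)\big)}{\operatorname{var}\big(f(X^{*(i)}),\ i\le N\big)}.$$

With $\widehat S_\emptyset=0$ and $\widehat S_{[1:p]}=1$, Equation (1) defines $\widehat\eta$. This is the double Monte-Carlo nearest-neighbour estimator of [BBD20], averaged over all the sample points.

**Proposition 4.** *Under Assumptions 1 and 2, let $N=N(n)\to\infty$ at any speed. For almost all data,*

$$\widehat\eta-\big(1-\theta_n(\log N)\big)\,\eta^G-\theta_n(\log N)\,\frac{\mathbf 1}p\longrightarrow0\quad\text{in }\mathbb P^*\text{-probability}.$$

Unless $\eta^G=\mathbf 1/p$, the estimator is therefore consistent exactly when $(nH-\log N)/\sqrt n\to+\infty$. Since $e^H\approx3.687$, every $N\to\infty$ with $N\le3.68^n$ is allowed. In particular, the independent data sets used in [BBDM20] can be replaced by resamples of a single one.

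### 4.3 Many inputs with fixed precision

Here $p=p(n)\to\infty$, and the variables $U_i^{(l)}$ are i.i.d. with a fixed non-degenerate distribution on a finite subset of $\mathbb Z$. Binary data are an example. The model is $f(x)=\beta^Tx$, where $\beta$ is a unit vector depending on $n$. The true Shapley effects of the empirical mean are then $\eta=(\beta_i^2)_i$.

Write $\eta^*=\eta^*(X^*,f)$. Let $\widehat\eta^G$ be the Gaussian linear estimator, that is, the Shapley effects of $f$ for a Gaussian input with the empirical covariance matrix.

**Proposition 5.** *Let $t_n=\min\big(1,\frac{2Hn}{p\log n}\big)$.*

1. *We have $\big\|\mathbb E(\eta^*)-t_n\eta-(1-t_n)\mathbf 1/p\big\|_1\to0$.*
2. *If $t_n\to1$, then $\mathbb E\|\eta^*-\eta\|_1\to0$.*
3. *If $p=o(n)$, then $\mathbb E\|\widehat\eta^G-\eta\|_1\to0$.*

For instance, let $n/\log n\ll p\ll n$ and $f(x)=x_1$. The Gaussian linear estimate of the first effect tends to the correct value 1, while its bootstrap estimate tends to 0.

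## 5 Conclusion

The bootstrap estimates the Shapley effects of an empirical mean correctly as long as groups of inputs cannot identify the resample. We located this boundary in terms of the precision, the number of replicates and the dimension. In each case it is set by the entropy $nH$ of the resample, and it does not depend on the distribution of the data within the class considered.

Two questions are left open. Proposition 2 gives the exact exponents, but not the critical windows of the uniform statements. Proposition 5 covers only independent inputs and linear models, and its extension to dependent inputs would require new arguments.

## References

- [ADMPT99] N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, G. Tardos. Linear hash functions. *J. ACM* 46, 1999.
- [AP17] J. Angst, G. Poly. A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.* 22, 2017.
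- [BBD20] B. Broto, F. Bachoc, M. Depecker. Variance reduction for estimation of Shapley effects and adaptation to unknown input distribution. arXiv:1812.09168.
- [BBDM20] B. Broto, F. Bachoc, M. Depecker, J.-M. Martinez. Gaussian linear approximation for the estimation of the Shapley effects. arXiv:2006.02087.
- [BCP01] C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19, 2001.
- [BF81] P. Bickel, D. Freedman. Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1981.
- [Bol84] E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 1984.
- [DD22] M. Dhar, Z. Dvir. Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. *FOCS*, 2022.
- [Efr79] B. Efron. Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7, 1979.
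- [ER63] P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.
- [ERKZJ19] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, M. Jordan. Decoding from pooled data: sharp information-theoretic bounds. *SIAM J. Math. Data Sci.* 1, 2019.
- [Hal92] P. Hall. *The Bootstrap and Edgeworth Expansion*. Springer, 1992.
- [Hay08] M. Hayashi. Second-order asymptotics in fixed-length source coding and intrinsic randomness. *IEEE Trans. Inform. Theory* 54, 2008.
- [IN96] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* 9, 1996.
- [Jan01] S. Janson. Moment convergence in conditional limit theorems. *J. Appl. Probab.* 38, 2001.
- [Lue98] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.
- [OP17] A. Owen, C. Prieur. On Shapley value for measuring importance of dependent inputs. *SIAM/ASA J. Uncertain. Quantif.* 5, 2017.
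- [Owe14] A. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.* 2, 2014.
- [Pet75] V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
- [RXZ19] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- [SC17] J. Scarlett, V. Cevher. Phase transitions in the pooled data problem. arXiv:1710.06766.
- [SNS16] E. Song, B. Nelson, J. Staum. Shapley effects for global sensitivity analysis: theory and computation. *SIAM/ASA J. Uncertain. Quantif.* 4, 2016.
- [Son19] K. Song. A uniform-in-$P$ Edgeworth expansion under weak Cramér conditions. arXiv:1806.01431.
- [Sto77] C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

# Appendices

The constants $C<\infty$ and $c>0$ do not depend on $n$ and may vary from line to line. Inequalities are asserted for large $n$. A subset of $\mathcal W$ is *symmetric* if it is invariant under permutations of the coordinates. We write $w\cdot V=\sum_lw_lV_l$.

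The second moment of $U$ gives

$$\max_{l\le n}\|U^{(l)}\|=o(\sqrt n)\ \text{ a.s.},\qquad\sum_n\mathbb P\Big(\max_{l\le n}\|U^{(l)}\|>n\Big)<\infty.\tag{2}$$

## A Proofs for Section 3

### A.1 The weights

For $L\geq0$, define the symmetric sets of *light* and *heavy* weights by

$$E^+(L)=\{w:-\log\nu(w)>L+n^{1/4}\},\qquad E^-(L)=\{w:-\log\nu(w)\le L-n^{1/4}\}.$$

**Lemma 1.** *Uniformly in $L$, we have $\nu(E^-(L))=\theta_n(L)+o(1)$ and $\nu(E^+(L))=1-\theta_n(L)+o(1)$. Moreover, $|E^-(L)|\le e^{L-n^{1/4}}$.*

*Proof.* We use the classical conditional central limit theorem (see [Jan01]). Let $(\xi_l,y_l)$ be i.i.d. with all moments finite, where $\xi_l$ is integer-valued with span 1 and mean 1. Given $\sum_{l\le n}\xi_l=n$, the sum $n^{-1/2}\sum_l(y_l-\mathbb Ey_l)$ converges in distribution to a centred Gaussian with variance $\operatorname{Var}(y_1)-\operatorname{cov}(y_1,\xi_1)^2/\operatorname{Var}(\xi_1)$.

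Now $W$ is a vector of independent Poisson variables with mean 1, conditioned to have sum $n$. By Stirling's formula,

$$-\log\nu(W)=n+\sum_l\log W_l!+O(\log n).$$

Hence $(-\log\nu(W)-nH)/(s\sqrt n)$ converges to $\mathcal N(0,1)$, and the distribution functions converge uniformly. The last claim holds because $\nu$ has mass 1. ∎

For part 3 of Proposition 2, we also need the uniform distribution on $\mathcal W$. It is obtained by conditioning i.i.d. variables with $\mathbb P(\xi_l=j)=2^{-j-1}$ to have sum $n$. **In Lemmas 2, 3 and 6, $\nu$ may be either the multinomial or the uniform distribution.** We put $\sigma^2=\operatorname{Var}(\xi_1)$ and $\omega=\mathbb P(|\xi_1-\xi_2|=1)>0$.

By the lattice local limit theorem [Pet75], $\mathbb P(\xi_1+\dots+\xi_n=n)\ge c/\sqrt n$ and $\max_j\mathbb P(\xi_1+\dots+\xi_m=j)\le C/\sqrt m$. Therefore, as measures,

$$\mathcal L(W)\le C\sqrt n\,\mathcal L(\xi_1,\dots,\xi_n),\qquad\mathcal L(W_1,\dots,W_m)\le C\,\mathcal L(\xi_1,\dots,\xi_m)\quad(m\le n/2).\tag{3}$$

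### A.2 Low and high frequencies

Let $\Lambda=\prod_i\delta_i\mathbb Z$, $v=\prod_i\delta_i$ and $\mathbb T=\prod_i[-\pi/\delta_i,\pi/\delta_i]$. For $g:\Lambda\to\mathbb R$, write $\|g\|_q^q=v\sum_x|g(x)|^q$ and $\widehat g(t)=v\sum_xg(x)e^{it^Tx}$. Then $\|g\|_2^2=(2\pi)^{-p}\int_{\mathbb T}|\widehat g|^2$.

Fix a smooth even function $\chi$ with $1_{\|t\|\le1}\le\chi(t)\le1_{\|t\|\le2}$. Let $g^{\rm lo}$ be the function whose transform on $\mathbb T$ is $\chi\widehat g$, and let $g^{\rm hi}=g-g^{\rm lo}$. For a fixed Schwartz function $\kappa$,

$$g^{\rm lo}(x)=v\sum_{y\in\Lambda}\kappa(x-y)g(y),\qquad v\sum_{x\in\Lambda}(1+\|x\|)|\kappa(x)|\le C.\tag{4}$$

In particular, $\|g^{\rm hi}\|_q\le C\|g\|_q$ for $q=1$ and $q=\infty$. For $E\subset\mathcal W$, let

$$F_E(x)=v^{-1}\,\mathbb P^*(W\cdot V=x,\ W\in E),\qquad\alpha(E)=v^{-1}\max_{w\in E}\nu(w),$$

with $\alpha(\emptyset)=0$. Let $\phi$ be the density of $\mathcal N(0,\sigma^2\Sigma)$.

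**Lemma 2.** *Almost surely, uniformly over the symmetric sets $E$ and over $z\in\Lambda/\sqrt n$,*

$$n^{p/2}F_E^{\rm lo}\Big(\sum_lV_l+\sqrt n\,z\Big)=\nu(E)\phi(z)+o(1).$$

*Proof.* Let $\mathcal T$ be the $\sigma$-field generated by the unordered weights, and let $\psi_n(t)=\mathbb E^*(e^{it^TZ_\delta^*}|\mathcal T)$. The event $\{W\in E\}$ belongs to $\mathcal T$. By Fourier inversion, the error is at most

$$\int_{\mathbb R^p}\mathbb E^*\big|\chi(t/\sqrt n)\psi_n(t)-e^{-\sigma^2t^T\Sigma t/2}\big|\,dt.\tag{5}$$

We first show that the integrand tends to 0. By [Bol84], if $\sum a_l=\sum b_l=0$ and $\tau$ is a uniform permutation, the Kolmogorov distance between the standardized sum $\sum_la_{\tau(l)}b_l$ and $\mathcal N(0,1)$ is at most

$$C\sqrt n\,\frac{\sum|a_l|^3\sum|b_l|^3}{(\sum a_l^2\sum b_l^2)^{3/2}}.$$

Fix $t\ne0$. Apply this given $\mathcal T$, with $a_l=W_l-1$ and $b_l=t^T(V_l-\overline V)$, where $\overline V$ is the mean of the $V_l$. Chebyshev's inequality and (3) show that, in probability, $n^{-1}\sum a_l^2\to\sigma^2$ and $n^{-1}\sum|a_l|^3$ has a finite limit. Almost surely, $n^{-1}\sum b_l^2\to t^T\Sigma t$, and $\sum|b_l|^3=o(n^{3/2})$ by (2). Thus $\psi_n(t)\to e^{-\sigma^2t^T\Sigma t/2}$ in $\mathbb P^*$-probability.

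We now dominate the integrand. Let $\Delta_j=V_{2j}-V_{2j-1}$ for $j\le n/4$. Condition on the unordered pairs $\{W_{2j-1},W_{2j}\}$, $j\le n/4$, and on all the other weights. The orders within the pairs are then independent and uniform, so

$$\mathbb E^*|\psi_n(t)|\le\mathbb E^*\prod_{j\le n/4}\Big|\cos\frac{(W_{2j}-W_{2j-1})\,t^T\Delta_j}{2\sqrt n}\Big|.$$

Keep only the factors with $|W_{2j}-W_{2j-1}|=1$ and $\|\Delta_j\|\le1$. Use (3) and the bound $|\cos x|\le1-x^2/4$ on $[-1,1]$. For $\|t\|\le2\sqrt n$, this gives

$$\mathbb E^*|\psi_n(t)|\le C\exp\Big(-\frac\omega{16n}\sum_{j\le n/4}(t^T\Delta_j)^21_{\|\Delta_j\|\le1}\Big)\le Ce^{-c\|t\|^2}.$$

For the last inequality, apply the strong law to the matrices $DD^T1_{\|D\|\le1/2}$, where $D=U^{(2j)}-U^{(2j-1)}$. Their expectation is positive definite, and $\|\Delta_j-D\|\le\|\delta\|\to0$. By dominated convergence, (5) tends to 0. ∎

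**Lemma 3.** *Uniformly over the deterministic sets $E\subset\mathcal W$,*

$$\mathbb E\|F_E^{\rm hi}\|_1\le Cn\big(\alpha(E)+e^{-cn}\big)^{1/(p+2)}.$$

*Proof.* Let $\varphi$ and $\varphi_\delta$ be the characteristic functions of $U$ and $V_1$. We claim that there is $\rho\in(0,1)$ such that, for large $n$,

$$|\varphi_\delta(t)|\le\rho\qquad(t\in\mathbb T,\ \|t\|\ge1).\tag{6}$$

Let $g$ be the density of $U$, and let $g_\delta$ be obtained by averaging $g$ on each cell of $\Lambda$. Then $g_\delta\to g$ in $L^1(\mathbb R^p)$. The Fourier transform of $g_\delta$ is $\varphi_\delta$ times the transform of the uniform distribution on a cell. The latter has modulus at least $(2/\pi)^p$ on $\mathbb T$. Hence $|\varphi_\delta|\le(\pi/2)^p(|\varphi|+o(1))$ uniformly on $\mathbb T$.

By the Riemann–Lebesgue lemma, this proves (6) for $\|t\|\ge T$, with $T$ large and fixed. On $1\le\|t\|\le T$, the function $\varphi_\delta$ converges uniformly to $\varphi$, and $\max|\varphi|<1$. This proves (6).

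By Parseval's identity,

$$\mathbb E\|F_E^{\rm hi}\|_2^2=\sum_{w,w'\in E}\frac{\nu(w)\nu(w')}{(2\pi)^p}\int_{\mathbb T}(1-\chi(t))^2\prod_l\varphi_\delta\big((w_l-w'_l)t\big)\,dt.$$

The terms with $w=w'$ contribute at most $\alpha(E)$. If $w\ne w'$, the two vectors differ in at least two coordinates, since they have the same sum. For every non-zero integer $k$, periodicity gives

$$(2\pi)^{-p}\int_{\mathbb T}|\varphi_\delta(kt)|^2dt=v^{-1}\sum_x\mathbb P(V_1=x)^2\le K.$$

Apply the Cauchy–Schwarz inequality to two differing coordinates, and (6) to the other coordinates with $|w_l-w'_l|=1$. The term indexed by $(w,w')$ then has modulus at most $K\nu(w)\nu(w')\rho^{r-2}$, where $r=\#\{l:|w_l-w_l'|=1\}$. By (3), these terms sum to at most $Cn(1-\omega(1-\rho))^n$. Therefore

$$\mathbb E\|F_E^{\rm hi}\|_2^2\le\varepsilon:=\alpha(E)+e^{-cn}.$$

The lemma is trivial if $\varepsilon>1$. Otherwise, for $A\ge1$, use

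$$\|F_E^{\rm hi}\|_1\le CA^{p/2}\|F_E^{\rm hi}\|_2+A^{-1}v\sum_x\|x\|\,|F_E^{\rm hi}(x)|.$$

By (4), the last term has expectation at most $Cn/A$. Take $A=\varepsilon^{-1/(p+2)}$. ∎

### A.3 Proof of Proposition 1

**Lemma 4.** *Let $\nu$ be multinomial, and let $E_n$ be deterministic symmetric sets with $\alpha(E_n)\le n^pe^{-n^{1/4}}$. Almost surely,*

$$\sum_z\big|\mathbb P^*(Z_\delta^*=z,\ W\in E_n)-\nu(E_n)\,\mathbb P(G_\delta=z)\big|\longrightarrow0.$$

*Proof.* The bound of Lemma 3 is summable in $n$, so $\|F_{E_n}^{\rm hi}\|_1\to0$ almost surely. Moreover, $\mathbb P(G_\delta=z)=vn^{-p/2}(\phi(z)+o(1))$ uniformly in $z$. By Lemma 2, the sum restricted to any fixed ball tends to 0. The two measures have the same total mass and the second sequence is tight, so the whole sum tends to 0. ∎

Let $L=L_{[1:p]}$, so that $v=e^{-L}$. Lemma 4 applies to $E^+(L)$. With Lemma 1, it shows that the distance in Proposition 1 is at most $\theta_n(L)+o(1)$.

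Conversely, consider the values of $Z_\delta^*$ produced by $E^-(L)$. They have bootstrap probability at least $\theta_n(L)-o(1)$. Their probability under $G_\delta$ is at most $Cv|E^-(L)|\le Ce^{-n^{1/4}}$. ∎

### A.4 Proof of Proposition 2

We need to control the high frequencies at every point. The following moment inequality will be applied to two blocks of data in turn.

**Lemma 5.** *Let $g_a:\Lambda\to[0,\infty)$ be deterministic functions indexed by a subset of $\{0,\dots,n\}^m$. For every integer $k\ge1$,*

$$\Big[\mathbb E\Big(\sum_ag_a(a\cdot V)\Big)^k\Big]^{1/k}\le K\sum_a\|g_a\|_1+(n+1)^k\max_a\|g_a\|_\infty.$$

*Proof.* Expand the power as a sum over $(a^1,\dots,a^k)$. Call $j$ *new* if $a^j$ is not in the linear span of $a^1,\dots,a^{j-1}$.

If there are $r$ new indices, the corresponding vectors have an invertible $r\times r$ minor. Given the data outside this minor, the values $a^j\cdot V$ for new $j$ determine the remaining $r$ data points. Any prescribed list of these values therefore has probability at most $(Kv)^r$. Hence

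$$\mathbb E\prod_jg_{a^j}(a^j\cdot V)\le\prod_{j\text{ new}}K\|g_{a^j}\|_1\prod_{j\text{ not new}}\max_a\|g_a\|_\infty.$$

A subspace of dimension at most $k$ projects injectively on some set of at most $k$ coordinates. It thus contains at most $(n+1)^k$ points of $\{0,\dots,n\}^m$. Summing successively over $a^k,a^{k-1},\dots,a^1$ gives the result. ∎

**Lemma 6.** *Suppose that $v\ge e^{-2n}$ and that the deterministic sets $E=E_n$ satisfy $\alpha(E)\le e^{-\varepsilon n}$, for a fixed $\varepsilon>0$. Let $\Lambda_n=\{x\in\Lambda:\|x\|\le n^3\}$. Almost surely, for large $n$,*

$$\max_{x\in\Lambda_n}|F_E^{\rm hi}(x)|\le e^{-cn}.$$

*Proof.* By Lemma 3, there is $c_0>0$ such that $\mathbb E\|F_{E'}^{\rm hi}\|_1\le e^{-3c_0n}$ for all $E'\subset E$. Choose $\tau\in(0,1/2)$ so small that $m=\lfloor\tau n\rfloor$ satisfies $\binom{n+m}m\le e^{c_0n}$.

Write $w=(a,w')$, where $a$ consists of the first $m$ weights. There are at most $e^{c_0n}$ possible values of $a$. Set

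$$g_a(x)=v^{-1}\sum_{w':(a,w')\in E}\nu(a,w')\,1\Big\{\sum_{l>m}w'_lV_l=x\Big\}.$$

These functions depend only on $(V_l)_{l>m}$, and

$$F_E^{\rm hi}(x)=\sum_ag_a^{\rm hi}(x-a\cdot V).\tag{7}$$

*Step 1.* Each $g_a$ is a translate of some $F_{E'}$ with $E'\subset E$. By Markov's inequality, with probability at least $1-e^{-c_0n}$,

$$\sum_a\|g_a^{\rm hi}\|_1\le e^{-c_0n}.\tag{8}$$

*Step 2.* All atoms of $\xi_1$ are at most $1/2$, so (3) gives $\sum_{w'}\nu(a,w')\le C2^{-m}$. Fix $a$ and $x$. Apply Lemma 5 to the data $(V_l)_{l>m}$ and to the functions $y\mapsto v^{-1}\nu(a,w')1_{y=x}$, indexed by the $w'$ with $(a,w')\in E$. For every fixed $k$ and large $n$,

$$\big[\mathbb E\,g_a(x)^k\big]^{1/k}\le C2^{-m}+(n+1)^ke^{-\varepsilon n}\le e^{-2c_1n},$$

where $c_1>0$ does not depend on $k$. Thus $\mathbb P(g_a(x)>e^{-c_1n})\le e^{-kc_1n}$.

Since $|\Lambda_n|\le e^{3n}$, a large $k$ allows a union bound over $a$ and $x\in\Lambda_n$. When $\max_{m<l\le n}\|U^{(l)}\|\le n$, all the $g_a$ vanish outside $\Lambda_n$. By (2) and (4), outside events of summable probability,

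$$\max_a\|g_a^{\rm hi}\|_\infty\le Ce^{-c_1n}.\tag{9}$$

*Step 3.* Condition on values of $(V_l)_{l>m}$ satisfying (8) and (9). Apply Lemma 5 to the data $(V_l)_{l\le m}$ and to the functions $|g_a^{\rm hi}(x-\cdot)|$. By (7), the conditional $L^k$ norm of $F_E^{\rm hi}(x)$ is at most

$$Ke^{-c_0n}+C(n+1)^ke^{-c_1n}\le e^{-2c_2n},$$

where again $c_2>0$ does not depend on $k$. Markov's inequality with a large $k$, a union bound over $\Lambda_n$ and the Borel–Cantelli lemma complete the proof. ∎

*The positive statements.* Let $0<b<b'<b''<2$ and $\delta_i=e^{-b'n/p}$. Let $E_n$ be symmetric, with $\nu(E_n)\to1$ and $\max_{E_n}\nu\le e^{-b''n}$. By Lemmas 2 and 6, uniformly over the lattice points $z$ in a compact set,

$$\mathbb P^*(Z_\delta^*=z,\ W\in E_n)=vn^{-p/2}\phi(z)(1+o(1)).$$

Both the lattice spacing and $\|Z^*-Z_\delta^*\|_\infty$ are at most $\sqrt n\,e^{-b'n/p}$. This is negligible compared with the side of any $B\in\mathcal B_n(b)$. Summing over a slightly smaller and a slightly larger cube gives, uniformly in $B$,

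$$\mathbb P^*(Z^*\in B,\ W\in E_n)=(1+o(1))\int_B\phi.\tag{10}$$

We apply (10) three times.

1. If $b<1$, take $b''<1$, $\nu$ multinomial and $E_n=\mathcal W$. This is allowed because $\max\nu=n!/n^n\sim\sqrt{2\pi n}\,e^{-n}$.
2. If $b<H$, take $b''<H$, $\nu$ multinomial and $E_n=E^+(b''n)$, whose mass tends to 1 by Lemma 1. Then $\inf_Br_n(B)\ge1-o(1)$. The reverse bound follows from part 1, applied to $[-R,R]^p$.
3. If $b<\log4$, take $b''<\log4$, $\nu$ uniform and $E_n=\mathcal W$. This is allowed because $|\mathcal W|=\binom{2n-1}n\sim4^n/(2\sqrt{\pi n})$. Every $B$ then contains the image of some $w\in\mathcal W$, and this $w$ has positive multinomial probability.

*The negative statements.* If $b\ge1$, the cube centred at 0 with volume $e^{-n}$ contains the atom given by $W=\mathbf 1$. Its ratio $r_n$ is at least $c\sqrt n$.

For the other two parts, place at least $ce^{bn}$ disjoint cubes of volume $e^{-bn}$ in $[-R,R]^p$. If $b>H$, choose $b'\in(H,b)$. At least half of the cubes avoid the image of $E^-(b'n)$. By Lemma 1, their total bootstrap probability is $o(1)$, so one of them has ratio $o(1)$. If $b\ge\log4$, there are more cubes than elements of $\mathcal W$, so one of them has probability 0. ∎

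## B Proofs for Section 4

From now on, $\nu$ is multinomial. For a fixed $u$, we write $\beta^TG=\gamma^TG_u+\zeta$, where $\zeta$ is Gaussian and independent of $G_u$. Then

$$\operatorname{Var}(\zeta)=(1-S_u^G)\,\beta^T\Sigma\beta.$$

**Lemma 7.** *Let $\delta$ and $\delta'$ be sequences of steps tending to 0, where the step 0 stands for exact data. Let $Y=\sqrt n\,(f(X_\delta^*)-f(\overline V))$. Almost surely, all the bootstrap moments of $Z^*_\delta$ and $Y$ are bounded in $n$, and*

$$\mathbb E^*(Y-\beta^TZ_{\delta'}^*)^2\to0,\qquad\operatorname{Var}^*(Y)\to\beta^T\Sigma\beta.$$

*Proof.* Under $\mathbb P^*$, $Z_\delta^*$ is a sum of $n$ i.i.d. centred vectors. They are bounded by $o(1)$, by (2), and the covariance of the sum tends to $\Sigma$. Rosenthal's inequality bounds its moments.

Since $\overline V\to\mu$, Assumption 2 gives $|Y|\le C(\|Z_\delta^*\|+\|Z_\delta^*\|^k)$ for some $k$. It also gives $Y-\beta^TZ_\delta^*\to0$ in probability, and hence in $L^2$. Finally, $\mathbb E^*\|Z_\delta^*-Z^*\|^2\le\|\delta\|^2$, and likewise for $\delta'$. ∎

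### B.1 Proof of Proposition 3 and Corollary 1

The cases $u=\emptyset$ and $u=[1:p]$ are immediate, so fix another $u$. Let $E^\pm=E^\pm(L_u)$. Set $\delta_i'=\delta_i$ for $i\in u$ and $\delta_i'=1/n$ otherwise, and let $Z=Z_{\delta'}^*$.

Conditioning on $Z_u$ is the same as conditioning on $(X_\delta^*)_u$. By Lemma 7, it suffices to prove that

$$\mathbb E^*\operatorname{Var}^*(\beta^TZ|Z_u)=(1-\theta_n(L_u))\operatorname{Var}(\zeta)+o(1).\tag{11}$$

*Heavy weights are identified.* Let $\mathcal C$ be the set of $w\in\mathcal W$ such that $(w\cdot V)_u=(w'\cdot V)_u$ for some $w'\in E^-\setminus\{w\}$. For $w\ne w'$, choose $l$ with $w_l\ne w'_l$. Given the other data, the equality determines $(V_l)_u$. Thus

$$\mathbb P\Big((w\cdot V)_u=(w'\cdot V)_u,\ \max_{l\le n}\|U^{(l)}\|\le n\Big)\le K(2n)^pe^{-L_u}.$$

Summing over $w'\in E^-$ and averaging over $w$ gives

$$\mathbb E\big(\nu(\mathcal C)\,1_{\max_l\|U^{(l)}\|\le n}\big)\le K(2n)^pe^{-n^{1/4}}.$$

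With (2), this shows that $\nu(\mathcal C)\to0$ almost surely.

*The conditional variance.* Let $y_M(z)$ be $\beta^Tz$ truncated to $[-M,M]$. For a finite measure $P$, let

$$\mathcal R(P)=\inf_h\int\big(y_M(z)-h(z_u)\big)^2dP(z).$$

One may restrict to $|h|\le M$, so $\mathcal R$ is $4M^2$-Lipschitz for the total variation norm. It is homogeneous, and it is additive for measures carried by disjoint sets of values of $z_u$.

Let $P_\pm=\mathbb P^*(Z\in\cdot\,,\ W\in E^\pm\setminus\mathcal C)$. By the definition of $\mathcal C$, these two measures are carried by disjoint sets of values of $z_u$. Under $P_-$, the value $z_u$ determines $z$. Hence $\mathcal R(P_-+P_+)=\mathcal R(P_+)$.

By Lemma 1, $\mathcal L^*(Z)-P_--P_+$ has mass $o(1)$. For the steps $\delta'$, we have $\alpha(E^+)\le n^pe^{-n^{1/4}}$. By Lemmas 1 and 4, $P_+$ is therefore within $o(1)$ of $(1-\theta_n(L_u))\mathcal L(G_{\delta'})$. Consequently,

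$$\mathcal R(\mathcal L^*(Z))=(1-\theta_n(L_u))\,\mathcal R(\mathcal L(G_{\delta'}))+o(1).$$

The square root of an expected conditional variance is 1-Lipschitz in the response, for the $L^2$ norm. Since the fourth moments are bounded, removing the truncation changes each side by at most $C/M$.

Finally, $\beta^TG_{\delta'}=\gamma^T(G_{\delta'})_u+\zeta+o(1)$ uniformly, and $\zeta$ is independent of $(G_{\delta'})_u$. The expected conditional variance of $\beta^TG_{\delta'}$ thus tends to $\operatorname{Var}(\zeta)$. Letting $n\to\infty$ and then $M\to\infty$ proves (11). ∎

*Proof of Corollary 1.* The condition in part 1 is equivalent to $\theta_n(L_u)\to0$ for all $u\ne[1:p]$, so it is sufficient. For necessity, take $f(x)=x_i$. Then $S_u^G=1$ whenever $i\in u$, and

$$\eta_i^G-\eta_i^*=\frac1p\sum_{u\subset-i}\binom{p-1}{|u|}^{-1}(1-S_u^G)\,\theta_n(L_u)+o(1).$$

All terms are non-negative, and $S_{-i}^G<1$ because $\Sigma$ is positive definite. Consistency thus forces $\theta_n(L_{-i})\to0$.

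In part 2, $\theta_n(L_u)\to1_{|u|b>H}$, which gives the limit. If $\Sigma$ is diagonal, then $S_u^G=\sum_{j\in u}\eta_j^G$. In a random order, input $i$ contributes $\eta_i^G$ in each of the first $k$ positions. In position $k+1$, it contributes $1-\frac k{p-1}(1-\eta_i^G)$ on average, and afterwards it contributes 0. Averaging over the $p$ positions gives the formula. ∎

### B.2 Proof of Proposition 4

Fix $\emptyset\ne u\subsetneq[1:p]$. Let $d=|u|$, $r=N^{-1/d}$ and $E^\pm=E^\pm(\log N)$. We work conditionally on the data. Replicate $j$ has weights $W^{(j)}$, normalized mean $Z_j$ and normalized output $Y_j$, as in Lemma 7.

Let $T_j=\operatorname{var}(Y_i,\ i\in I_u(j))$. By Lemma 7, $\operatorname{var}(Y_i,\ i\le N)\to\beta^T\Sigma\beta$ in probability. We shall prove that

$$\frac1N\sum_jT_j-\nu(E^+)\operatorname{Var}(\zeta)\longrightarrow0\quad\text{in probability}.\tag{12}$$

With Lemma 1, this gives $\widehat S_u=(1-\theta_n(\log N))S_u^G+\theta_n(\log N)+o_{\mathbb P^*}(1)$. The proposition then follows from (1).

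*Step 1: a moment bound.* If the value $Z_{j,u}$ occurs at least $N_I$ times, then $T_j=0$, by the argument of Remark 1. Among the other indices $j$, at most $C$ have a given $i$ in $I_u(j)$.

To see this, we use the cone argument of [Sto77]. Cover $\mathbb R^d$ by finitely many cones with apex $Z_{i,u}$ and angular diameter less than $\pi/3$. Fewer than $N_I$ of the points considered lie at the apex. If $N_I$ of them lay in one cone away from the apex, they would all be strictly closer than the apex to the farthest of them. That point could not have $i$ as a neighbour.

Since $T_j^2\le C\sum_{i\in I_u(j)}Y_i^4$, it follows that

$$\frac1N\sum_j\mathbb E^*(T_j^2)\le C.\tag{13}$$

*Step 2: a Gaussian sample.* Call $j$ light if $W^{(j)}\in E^+$, and heavy if $W^{(j)}\in E^-$. Take $\delta_i=r/n$ for $i\in u$ and $\delta_i=1/n$ otherwise. Then $v=N^{-1}n^{-p}$, so Lemma 4 applies to $E^+$.

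By maximal coupling, we can attach a vector $G_j\sim\mathcal N(0,\Sigma)$ to each replicate, with the following properties. The pairs $(W^{(j)},G_j)$ are i.i.d. The vector $G_j$ is independent of the event that $j$ is light. The probability that $j$ is light and that its value of $Z_\delta^*$ differs from $[G_j]_{\delta/\sqrt n}$ tends to 0.

Call $j$ *matched* if it is light and

$$\|Z_{j,u}-G_{j,u}\|\le\varepsilon_nr,\qquad|Y_j-\beta^TG_j|\le\varepsilon_n.$$

The $i$-th coordinate of $Z^*-Z_\delta^*$ is at most $\sqrt n\,\delta_i$ in absolute value. Together with Lemma 7, this allows us to choose $\varepsilon_n\to0$ so that $\mathbb P^*(j\text{ is light and unmatched})\to0$.

Let $\zeta_j=\beta^TG_j-\gamma^TG_{j,u}$. For light $j$, let $I'(j)$ consist of the $N_I$ light indices $i$ with $G_{i,u}$ nearest to $G_{j,u}$, and let $T_j'=\operatorname{var}(\zeta_i,\ i\in I'(j))$. Put $T'_j=0$ if $j$ is not light or if there are fewer than $N_I$ light indices.

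Condition on the light indices and on all the $G_{i,u}$. The $\zeta_i$ are then i.i.d. Each $T_j'$ that was not set to 0 has mean $\operatorname{Var}(\zeta)$ and a bounded second moment. By the cone argument, it is independent of all but $C$ of the others. Chebyshev's inequality proves (12) with $T'_j$ in place of $T_j$.

*Step 3: comparison.* By (13) and uniform integrability, it remains to show that $T_j-T_j'\to0$ in probability, uniformly in $j$.

The probability that $j$ is neither light nor heavy tends to 0. If $j$ is heavy, the number of other copies of $W^{(j)}$ is binomial with mean at least $e^{n^{1/4}}/2$. Then $T_j=T_j'=0$ with probability tending to 1.

For the light case, pass to a subsequence along which $\nu(E^+)\to\lambda$. There is nothing to prove if $\lambda=0$. Suppose that $\lambda>0$, condition on $j$ being light, and fix $A\ge1$. Write $D_i=\|G_{i,u}-G_{j,u}\|$. We exclude three events.

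(a) *Fewer than $N_I$ light indices have $D_i\le Ar$.* Given $G_{j,u}=x$, the number of such indices other than $j$ is binomial. Its mean tends to $\lambda A^d$ times the density of $G_u$ at $x$ times the volume of the unit ball. The upper limit of the probability of (a) therefore tends to 0 as $A\to\infty$.

(b) *Two distinct light indices satisfy $D_i,D_{i'}\le2Ar$ and $|D_i-D_{i'}|\le4\varepsilon_nr$.* The density of $G_u$ is bounded and $Nr^d=1$. A union bound shows that this event has probability $O(\varepsilon_n)$ for fixed $A$.

(c) *$G_{j,u}$ is within $2Ar$ of the set $\mathcal U_j$.* Here $\mathcal U_j$ consists of the $Z_{i,u}$ for unmatched $i\ne j$, and of the $G_{i,u}$ for light unmatched $i\ne j$. The heavy indices contribute at most $|E^-|\le Ne^{-n^{1/4}}$ distinct points. The expected number of other points is $o(N)$. Since $\mathcal U_j$ is independent of $(W^{(j)},G_j)$, this event has probability at most $C(Ar)^d\,o(N)=o(1)$.

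Suppose that $j$ is matched and that none of these events occurs. By (a) and (c), all indices of $I'(j)$ are matched and have $D_i\le Ar$. For matched $i$, the distance $\|Z_{i,u}-Z_{j,u}\|$ is within $2\varepsilon_nr$ of $D_i$. For unmatched $i$, it exceeds $(2A-\varepsilon_n)r$. With (b), this gives $I_u(j)=I'(j)$.

On this set of indices, $Y_i=\zeta_i+\gamma^TG_{j,u}+O(\varepsilon_n+Ar)$. Hence $\sqrt{T_j}-\sqrt{T'_j}=o(1)$. The variables $T'_j$ are tight, so letting $n\to\infty$ and then $A\to\infty$ completes the proof. ∎

### B.3 Proof of Proposition 5

Let $A_i\in\mathbb R^n$ be the column $(U_i^{(l)})_l$, standardized with the true mean and variance. Set

$$D=(W-\mathbf 1)/\sqrt n,\qquad Z_i=\langle A_i,D\rangle,\qquad Y=\sum_i\beta_iZ_i.$$

The bootstrap Shapley effects are those of $Y$ with inputs $(Z_i)$. In this subsection, $\mathbb E$ averages over both the data and the weights.

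The vector $M_u=\mathbb E^*(D|Z_u)$ depends only on $W$ and $(A_i)_{i\in u}$. Let $q_k=\mathbb E\|M_u\|^2$ for $|u|=k$. This is defined for every $k$ by adding columns if necessary. It is non-decreasing in $k$, with $q_0=0$ and $q_k\le\mathbb E\|D\|^2=1-1/n$.

**Lemma 8.** *Let $k_*=2Hn/\log n$ and $\varepsilon\in(0,1)$. Then $q_{\lceil(1+\varepsilon)k_*\rceil}\to1$ and $q_{\lfloor(1-\varepsilon)k_*\rfloor}\to0$.*

*Proof.* Let $u=[1:k]$. Write $w\sim w'$ if the two weights give the same $Z_u$. Let $\rho<1$ be the largest atom of the data distribution. By the Kolmogorov–Rogozin inequality [Pet75], a sum of $j$ independent finitely supported variables whose atoms are all at most $\rho$ has atoms at most $C/\sqrt j$. Thus, if $w$ and $w'$ differ in $j\ge1$ coordinates,

$$\mathbb P(w\sim w')\le\min(\rho,C/\sqrt j)^k.\tag{14}$$

For $1\le j\le n$, the number of $w'\in\mathcal W$ that differ from $w$ in at most $j$ coordinates is at most

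$$\binom nj\binom{n+j}j\le(Cn/j)^{2j}.\tag{15}$$

Let $\mathcal G=\{w:|-\log\nu(w)-nH|\le\varepsilon Hn/2\}$. Then $|\mathcal G|\le e^{(1+\varepsilon/2)Hn}$, and $\nu(\mathcal G)\to1$ by Lemma 1.

Let $W'$ be a conditionally independent copy of $W$ given the data and $Z_u$, and define $D'$ from it. Then $W'$ has distribution $\nu$, $W'\sim W$ and $q_k=\mathbb E\langle D,D'\rangle$. Moreover, $\mathbb E\|D\|^4\le C$, which provides the uniform integrability needed below.

*Above the threshold.* Let $k=\lceil(1+\varepsilon)k_*\rceil$, and split at $j=\lceil n/\log^2n\rceil$. By (14) and (15), for every $w$, the expected number of $w'\in\mathcal G\setminus\{w\}$ with $w'\sim w$ is at most

$$e^{o(n/\log n)}\rho^k+e^{(1+\varepsilon/2)Hn}\big(C\log n/\sqrt n\big)^k\longrightarrow0.$$

Hence $\mathbb P(W'=W)\to1$, and $q_k\to1$.

*Below the threshold.* Let $k=\lfloor(1-\varepsilon)k_*\rfloor$ and $P(w)=\nu\{w':w'\sim w\}$. With probability tending to 1, $\|Z_u\|^2\le k\log n$. The vector $\sqrt n\,Z_u$ belongs to a fixed multiple of $\mathbb Z^k$. This ball therefore contains at most $(C\sqrt{n\log n})^k=n^{k/2}e^{o(n)}$ possible values of $Z_u$. Summing the probabilities of the unlikely values shows that, with probability tending to 1,

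$$P(W)\ge n^{-k/2}e^{-o(n)},\tag{16}$$

where the term $o(n)$ is deterministic.

Fix $M,a>0$, and let

$$\mathcal O(w)=\Big\{w'\in\mathcal G:\frac1n\sum_l\min(w_l,M)(w'_l-1)>a\Big\}.$$

Under $\nu$, this sum is a centred sum of $n$ i.i.d. variables with values in $[0,M]$. Hoeffding's inequality gives $\nu(\mathcal O(w))\le e^{-2a^2n/M^2}$. Split at $j=\lceil\tau n\rceil$, with $\tau>0$ small. For every $w$,

$$\mathbb E\sum_{w'\in\mathcal O(w)}\nu(w')1_{w'\sim w}\le(C/\tau)^{2\lceil\tau n\rceil}e^{-(1-\varepsilon/2)Hn}+e^{-2a^2n/M^2}\big(C/\sqrt{\tau n}\big)^k\le n^{-k/2}e^{-cn}.$$

Here we used $n^{k/2}\le e^{(1-\varepsilon)Hn}$ and $k=o(n)$.

Given the data and $W$, the probability that $W'\in\mathcal O(W)$ is this sum at $w=W$, divided by $P(W)$. By (16), $\mathbb P(W'\in\mathcal O(W))\to0$.

Finally, $\langle D,D'\rangle=n^{-1}\sum_lW_l(W'_l-1)$. Truncating $W_l$ at $M$ changes this quantity by at most $C/M$ in $L^1$. Since $W'\in\mathcal G$ with probability tending to 1, we obtain $\limsup q_k\le a+C/M$. Let $a\to0$ and $M\to\infty$. ∎

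We now prove the proposition. Let $\mathrm{Sh}=\operatorname{Var}^*(Y)\,\eta^*$ be the unnormalized Shapley effects. The quantity $\operatorname{Var}^*(Y)$ is the empirical variance of $n$ i.i.d. variables with variance 1 and bounded fourth moment. Thus

$$\mathbb E\|\mathrm{Sh}-\eta^*\|_1=\mathbb E|\operatorname{Var}^*(Y)-1|\longrightarrow0.\tag{17}$$

*Part 1.* We have

$$Y-\mathbb E^*(Y|Z_u)=\sum_{i\notin u}\beta_i\langle A_i,D-M_u\rangle.$$

The columns in this sum are independent of $(D,M_u)$. Its second moment is therefore $e_{|u|}\sum_{i\notin u}\beta_i^2$, where $e_k=1-1/n-q_k$. Substitution in (1) gives

$$\mathbb E(\mathrm{Sh}_i)=\overline e\,\beta_i^2+h\,(1-\beta_i^2),$$

where

$$\overline e=\frac1p\sum_{k=0}^{p-1}e_k,\qquad h=\frac1p\sum_{k=0}^{p-1}\frac{p-1-k}{p-1}(e_k-e_{k+1}).$$

Summing over $i$ yields $\overline e+(p-1)h=1-1/n$. By Lemma 8 and monotonicity, $\overline e=t_n+o(1)$. Hence $h\to0$ and $ph=1-t_n+o(1)$. With (17), this proves part 1.

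*Part 2.* If $t_n\to1$, Lemma 8 provides integers $k_0\le p$ with $k_0/p\to1$ and $q_{k_0}\to0$. Fix an order of the inputs and relabel them $1,\dots,p$. Write $M_k=M_{[1:k]}$ and $d_k=\mathbb E^*(Y|Z_{[1:k]})-\mathbb E^*(Y|Z_{[1:k-1]})$. Then

$$d_k-\beta_kZ_k=-\beta_k\langle A_k,M_{k-1}\rangle+\sum_{i>k}\beta_i\langle A_i,M_k-M_{k-1}\rangle.$$

The columns are independent and $(M_k)$ is a martingale. The second moment of this expression is thus at most $\beta_k^2q_{k-1}+q_k-q_{k-1}$, and

$$\sum_{k\le k_0}\mathbb E(d_k-\beta_kZ_k)^2\le2q_{k_0}.$$

Moreover, $\mathbb E|\mathbb E^*(Z_k^2)-1|\to0$ uniformly in $k$. By the Cauchy–Schwarz inequality, uniformly over the orders,

$$\sum_{k\le k_0}\mathbb E\big|\mathbb E^*(d_k^2)-\beta_k^2\big|\longrightarrow0.$$

The effect $\mathrm{Sh}_i$ is the average over all orders of $\mathbb E^*(d_k^2)$, where $k$ is the position of $i$. By convexity,

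$$\mathbb E\sum_i(\beta_i^2-\mathrm{Sh}_i)_+\le o(1)+1-k_0/p\longrightarrow0.$$

Since $\eta$ and $\eta^*$ both sum to 1, Equation (17) gives $\mathbb E\|\eta^*-\eta\|_1\to0$.

*Part 3.* Replace $D$ by $(\Gamma-\overline\Gamma\mathbf 1)/\sqrt n$, where $\Gamma$ is a standard Gaussian vector in $\mathbb R^n$ independent of the data, and $\overline\Gamma$ is the mean of its coordinates. Given the data, $(Z_i)$ is Gaussian with covariance proportional to the empirical covariance matrix. The Shapley effects of $Y$ are then $\widehat\eta^G$.

Now $M_u$ is the orthogonal projection of $D$ on a subspace of dimension at most $|u|$, so $q_k\le k/n$. Equation (17) and the proof of part 2 apply unchanged with $k_0=p$. ∎
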